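# Convergence rates for minimization with differential inequality and equality constraints, applied to flows with hyperbolic equilibria and periodic orbits

Claude

*Autonomous unpublished manuscript*

**Keywords** Meshfree collocation, Differential inequality and equality constraints, Convergence rate, Complete Lyapunov function

**MSC2020** 37M22, 41A25, 65D12, 90C34

## Abstract

Giesl, Hafstein, Suhr and Wendland proved that meshfree discretizations of minimum norm problems with differential equality and inequality constraints converge strongly, but gave no rate. We prove rates in the fill distance $h$. We assume smooth data and a Sobolev kernel of order $\sigma$ whose Fourier transform satisfies a derivative bound. The equality is imposed on points or suitable Lipschitz subdomains, near which the inequality is inactive.

If the inequality can be satisfied strictly, the error is $O(h^{1/2})$ for elliptic operators and $O(h^{(\sigma-1)/(2\sigma)})$ for orbital derivatives. Neither exponent can be improved in general.

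In the computation of complete Lyapunov functions in $\mathbb R^d$, equilibria and periodic orbits make strict feasibility impossible. If the chain-recurrent set in the domain consists of finitely many hyperbolic ones, we still obtain an algebraic rate for every $\sigma>d/2+2$. The exponent $(\sigma-1)/(2\sigma)$ is reached for $\sigma>d/2+5$ if there are no periodic orbits, and otherwise for Matérn kernels with $\sigma\ge 2d+9$.

## 1 Introduction

Meshfree collocation treats a linear equation $Lv=r$ by imposing it at finitely many points and selecting the function of least norm in a reproducing kernel Hilbert space $H$, see [16]. Giesl, Hafstein, Suhr and Wendland [8] combined this with inequalities. For $\Gamma\subset\Omega\subset\mathbb R^d$ and $H=H^\sigma(\Omega)$ they studied

$$\begin{cases}\text{minimize}&\|v\|_H\\ \text{subject to}&Lv(x)=r(x),\quad x\in\Gamma,\\ &Lv(x)\le b(x),\quad x\in\Omega\setminus\Gamma.\end{cases}\tag{1}$$

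Finite sets $X_\Gamma\subset\Gamma$ and $X_\Omega\subset\Omega\setminus\Gamma$ give the discretized problem

$$\begin{cases}\text{minimize}&\|v\|_H\\ \text{subject to}&Lv(x)=r(x),\quad x\in X_\Gamma,\\ &Lv(x)\le b(x),\quad x\in X_\Omega,\end{cases}\tag{2}$$

which reduces to a quadratic program. Let $h$ be the larger of the fill distances of $X_\Gamma$ in $\Gamma$ and of $X_\Omega$ in $\Omega\setminus\Gamma$. Denote the solutions of (1) and (2) by $v$ and $v_h$. The main result of [8], Theorem 2.5, is that $\|v-v_h\|_H\to0$ as $h\to0$, provided that (1) is feasible, $r,b$ are continuous, $L$ has order $m$ and $\sigma>d/2+m+1$.

No rate holds in that generality. For $L=\mathrm{id}$ and $\Gamma=\Omega$, the map $r\mapsto v-v_h$ has norm one on $H$, so the uniform boundedness principle excludes a rate valid for all $r\in H$. Under the additional assumptions on the data, the kernel and $\Gamma$ in Section 2, we prove the following.

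* If the inequality can be satisfied strictly and $b$ is Lipschitz, then $\|v-v_h\|_H\le Ch^\nu$ with an explicit $\nu$ (Theorem 2.7). For elliptic operators $\nu=1/2$, and for orbital derivatives one can take $\nu=(\sigma-1)/(2\sigma)$. Both values are optimal in general (Theorem 4.1).
* The Lyapunov problem of [8] has no strictly feasible function once $\Omega$ contains an equilibrium or a periodic orbit. Suppose that the chain-recurrent set in $\overline\Omega$ consists of finitely many hyperbolic ones, all inside $\Omega$. Then there is an algebraic rate in the whole range $\sigma>d/2+2$ of [8]. The exponent $(\sigma-1)/(2\sigma)$ persists for $\sigma>d/2+5$ without periodic orbits, and for Matérn kernels with $\sigma\ge2d+9$ with them (Theorem 3.6).

Convergence without a rate is also proved in [6] for inequalities alone, in [15] for switched systems and in [3] for nonlinear equations. Rates for discretized inequalities are known under constraint qualifications, see [14] for semi-infinite programs and [2] for tightened constraints in kernel spaces. For orthogonal projections, rates follow from range conditions on the target [11]. The closest predecessor of our treatment of the equality is Johnson's gain of half an order for surface spline interpolation [10]. We know of no earlier rate for the Lyapunov problem.

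Two ideas are borrowed. Half a derivative of regularity is obtained by deforming the solution inwards, following Savaré [13]. In the absence of strict feasibility, we first isolate the equalities hidden in the inequality, as in facial reduction [4].

Section 2 contains the general error estimate and Section 3 the Lyapunov problem. Section 4 gives examples, including the lower bound, and Section 5 concludes.

## 2 Minimization problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $L$ be a linear differential operator of order $m\ge0$ with real coefficients in $C^\infty(\mathbb R^d)$, and let $\sigma>d/2+m+1$. Only the coefficients on $\overline\Omega$ matter, so we may take them bounded together with all derivatives. We write $\|\cdot\|_s$ for the norm of $H^s=H^s(\mathbb R^d)$, $(\cdot,\cdot)$ for the $L^2$ pairing, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$.

The kernel is $\Phi(x-y)$, with $\Phi$ real and even. Throughout we assume

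$$\hat\Phi(\xi)\ge c\langle\xi\rangle^{-2\sigma},\qquad |D^\alpha\hat\Phi(\xi)|\le C_\alpha\langle\xi\rangle^{-2\sigma-|\alpha|}\quad\text{for }|\alpha|\le1.\tag{K}$$

If the upper bounds hold for all $\alpha$, we say that $(\mathrm K_\infty)$ holds.

**Remark 2.1** The Matérn kernel, $\hat\Phi=\langle\xi\rangle^{-2\sigma}$, satisfies $(\mathrm K_\infty)$. The Wendland function $\psi_{l,k}$ with $l=\lfloor d/2\rfloor+k+2$ satisfies (K) with $\sigma=k+(d+1)/2$. Indeed, its radial Fourier transforms in dimensions $d$ and $d+2$ are related by $F_d'(s)=-c\,sF_{d+2}(s)$ with $c>0$, and $F_{d+2}(s)\asymp\langle s\rangle^{-2\sigma-2}$ by [16, Theorem 10.35]. The choice $l=\lfloor d/2\rfloor+k+1$ used in [8] is not covered.

We work in $H=H^\sigma(\mathbb R^d)$ with $\langle u,w\rangle_H=(Au,w)$, where $A$ is the Fourier multiplier with symbol $1/\hat\Phi$. The solutions in this space are orthogonal to all functions vanishing on $\Omega$. They are therefore the minimal norm extensions of the solutions on $\Omega$, and the error has the same norm in both settings.

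**Assumption 2.2** Problem (1) is feasible, $r\in C^\infty(\Omega)$, $b\in C(\Omega)$, and $r<b$ on $\Gamma$. The set $\Gamma$ is a finite disjoint union of compact pieces $G\subset\Omega$, each of one of the following types.

* **(a)** $G$ is a point.
* **(b)** $G$ is the closure of a Lipschitz domain, and $L$ is elliptic on $G$.
* **(c)** $G$ is the closure of a Lipschitz domain, and the following holds in some smooth chart around $G$. The set $G$ is star-shaped with respect to every point of a ball $B$. Moreover, $L=aP(D)$, where $a$ is smooth without zeros and $P\ne0$ is a homogeneous polynomial of degree $m$.

For types (a) and (b) put $\delta_G=0$. For type (c) choose $\delta_G\in[0,m]$ with

$$\sum_\alpha|D^\alpha P(\xi)|\ge c\langle\xi\rangle^{m-\delta_G}.$$

The value $\delta_G=m$ is always admissible. Let $\delta$ be the largest $\delta_G$, or $0$ if $\Gamma=\emptyset$, and set

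$$\nu=\frac{\sigma-m}{2(\sigma-m+\delta)}.\tag{3}$$

From now on $h$ is sufficiently small. Constants $C,c>0$ may depend on problem (1), but not on the collocation points.

### 2.1 Discretized version

Both problems minimize the norm over a nonempty closed convex set, so they have unique solutions. Since $v$ is admissible in (2), we have $\langle v_h,v-v_h\rangle_H\ge0$. With $e_h=\|v-v_h\|_H$, this gives

$$e_h^2\le\|v\|_H^2-\|v_h\|_H^2.\tag{4}$$

In particular, $v_h$ is bounded in $H$ and $Lv_h$ is uniformly Lipschitz.

We use the sampling inequality of [1]: if $G$ is the closure of a bounded Lipschitz domain, $t>d/2$, and $F\in H^t(G)$ vanishes on a subset with small fill distance at most $h$, then $\|F\|_{L^2(G)}\le Ch^t\|F\|_{H^t(G)}$. Together with the interpolation inequality, it gives for pieces of type (b) or (c)

$$\|L(v_h-v)\|_{H^s(G)}\le Ch^{\sigma-m-s}e_h,\qquad0\le s\le\sigma-m.\tag{5}$$

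### 2.2 Equality constraints

Choose disjoint compact neighborhoods $U_G\subset\Omega$ of the pieces, on which $Lv<b$. For type (c), take $U_G$ inside the chart. If $\varphi\in H$ is supported in $U_G$ and $L\varphi=0$ on $G$, then $v\pm t\varphi$ is feasible for small $t$. Hence

$$\langle v,\varphi\rangle_H=0\quad\text{if }\operatorname{supp}\varphi\subset U_G\text{ and }L\varphi=0\text{ on }G.\tag{6}$$

**Lemma 2.3** *For $\theta\in C_c^\infty(\mathbb R^d)$, the commutator $[A,\theta]$ is bounded from $H^s$ to $H^{s-2\sigma+1}$ for every $s$. If $\psi_t$ is the flow of a smooth compactly supported vector field $Z$, then $\|u\circ\psi_t\|_H\le e^{C|t|}\|u\|_H$.*

PROOF: By (K) and the mean value theorem,

$$|\hat\Phi(\xi)^{-1}-\hat\Phi(\eta)^{-1}|\le C\langle\xi-\eta\rangle^{2\sigma}\langle\eta\rangle^{2\sigma-1}.$$

On the Fourier side, the kernel of $[A,\theta]$ is this difference times a multiple of $\hat\theta(\xi-\eta)$. Peetre's and Young's inequalities give the first claim.

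Write $Zu=Z\cdot\nabla u$. For $u\in C_c^\infty$ we obtain

$$2|\langle Zu,u\rangle_H|=|([A,Z]u,u)-(Au,u\operatorname{div}Z)|\le C\|u\|_H^2.$$

Since $\frac d{dt}(u\circ\psi_t)=Z(u\circ\psi_t)$, Gronwall's lemma and density give the second claim. $\square$

**Lemma 2.4** *Let $G$ be of type (b) or (c). Let $u\in H$ be such that $F=Lu|_G$ lies in $H^{\sigma-m+\delta_G}(G)$. Then there is $\varphi\in H$, supported in $U_G$, with $L\varphi=F$ on $G$ and*

$$\|\varphi\|_s\le C\|F\|_{H^{s-m+\delta_G}(G)},\qquad s=\sigma-1,\ \sigma.$$

PROOF: The support condition is achieved by a final cutoff.

For type (c), we use that $P(D)$ has a fundamental solution which locally gains the Fourier weight $\sum_\alpha|D^\alpha P|$, see [9, Sections 10.2–10.3]. Convolution with it thus maps $H^t_{\rm comp}$ continuously to $H^{t+m-\delta_G}_{\rm loc}$. Apply it to a compactly supported Stein extension of $F/a$.

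For type (b), Stein extension followed by a parametrix gives an operator $Q$ that is bounded from $H^t(G)$ to $H^{t+m}$ for all $t\ge0$. It satisfies $LQ=I+K$ on $G$, where $K:L^2(G)\to C^\infty(G)$ is continuous. The range of $I+K$ on $H^{\sigma-m}(G)$ has finite codimension. Hence there are fixed $u_1,\dots,u_n\in H$ such that every $F$ as in the statement has the form

$$F=(I+K)g+\sum_jc_jLu_j.$$

As a map from $H^{\sigma-m-1}(G)\times\mathbb R^n$ to $H^{\sigma-m-1}(G)$, the right side has closed range. So we can choose $g$ and $c_j$ with

$$\|g\|_{H^{\sigma-m-1}(G)}+\sum_j|c_j|\le C\|F\|_{H^{\sigma-m-1}(G)}.$$

The identity $g=F-Kg-\sum c_jLu_j$ then gives $\|g\|_{H^{\sigma-m}(G)}\le C\|F\|_{H^{\sigma-m}(G)}$. Take $\varphi=Qg+\sum c_ju_j$. $\square$

The next result expresses that $v$ has half an extra derivative near $\Gamma$.

**Proposition 2.5** *Let $G$ be of type (b) or (c). There is $\chi_G\in C_c^\infty(\operatorname{int}U_G)$, equal to $1$ near $G$, such that for all $\varphi\in H$ and all small $t>0$*

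$$|\langle v,\chi_G\varphi\rangle_H|\le C\big(t^{1/2}\|\varphi\|_\sigma+t^{-1/2}\|\varphi\|_{\sigma-1}\big).\tag{7}$$

PROOF: **Step 1: inward flows.** We choose finitely many smooth vector fields $Z$, supported in $U_G$, that span $\mathbb R^d$ at each point of $G$. Their flows will satisfy, for small $t\ge0$,

$$\psi_t(G)\subset G,\qquad\|L(v\circ\psi_t-v)\|_{H^{\sigma-m+\delta_G}(G)}\le Ct.\tag{8}$$

For type (b), take $Z(x)=\eta(x)y$. Here $\eta\ge0$ is a cutoff with small support around a point of $G$, and $y$ lies in an open cone of inward directions there. We have $L(v\circ\psi_t)=(L_tv)\circ\psi_t$, where $L_t$ has order $m$, depends smoothly on $t$, and $L_0=L$. On $G$, therefore,

$$L(v\circ\psi_t-v)=((L_t-L)v)\circ\psi_t+r\circ\psi_t-r,$$

which gives (8).

For type (c), work in the chart and take $Z(x)=\eta(x)(y-x)$. Here $\eta=1$ near $G$, and $y$ runs through $d+1$ affinely independent points of $B$. Near $G$ we have $\psi_t(x)=e^{-t}x+(1-e^{-t})y$. So $L(v\circ\psi_t)=e^{-mt}a\cdot(r/a)\circ\psi_t$ on $G$. This differs from $r$ by $O(t)$ in every $C^k(G)$, which again gives (8).

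**Step 2: difference estimate.** By Lemma 2.4 there is $\varphi_t$, supported in $U_G$, with $L\varphi_t=L(v\circ\psi_t-v)$ on $G$ and $\|\varphi_t\|_\sigma\le Ct$. By (6) and Lemma 2.3,

$$\|v\circ\psi_t-v\|_H^2=\|v\circ\psi_t\|_H^2-\|v\|_H^2-2\langle v,\varphi_t\rangle_H\le Ct.$$

**Step 3: splitting.** With $\bar v=t^{-1}\int_0^tv\circ\psi_s\,ds$ we have

$$Zv=t^{-1}(v\circ\psi_t-v)+Z(v-\bar v).$$

By Step 2, the first term is $O(t^{-1/2})$ in $H^\sigma$ and the second is $O(t^{1/2})$ in $H^{\sigma-1}$.

Let $\theta$ be a cutoff, equal to $1$ near $G$ and supported where the fields span. Each $\theta\partial_i$ is a combination of the fields with smooth coefficients, so $\partial_i(\theta v)$ splits in the same way. From $\theta v=(1-\Delta)^{-1}\big(\theta v-\sum_i\partial_i\partial_i(\theta v)\big)$ we obtain

$$\theta v=v_1+v_2,\qquad\|v_1\|_{\sigma+1}\le Ct^{-1/2},\qquad\|v_2\|_\sigma\le Ct^{1/2}.$$

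Choose $\chi_G$ with $\theta=1$ on its support. Then

$$\chi_GAv=\chi_GAv_1+\chi_GAv_2+[\chi_G,A](1-\theta)v.$$

The last term lies in $H^{1-\sigma}$ by Lemma 2.3. Pairing with $\varphi$ proves (7). $\square$

For a piece of type (a), let $\chi_G$ be any cutoff in $U_G$ equal to $1$ near $G$. Put $\chi=\sum_G\chi_G$.

**Proposition 2.6** *We have $|\langle v,\chi(v_h-v)\rangle_H|\le Ch^\nu e_h$.*

PROOF: Let $z=v_h-v$. A piece of type (a) is a collocation point for small $h$, so it contributes zero by (6).

For any other piece, define $\varepsilon$ by $\varepsilon^{\sigma-m+\delta_G}=h^{\sigma-m}$. It suffices to find $\varphi\in H$ with

$$L\varphi=Lz\text{ on }G,\qquad\|\varphi\|_s\le C\varepsilon^{\sigma-s}e_h\quad(s=\sigma-1,\sigma).\tag{9}$$

Indeed, (6) then gives $\langle v,\chi_Gz\rangle_H=\langle v,\chi_G\varphi\rangle_H$. By (7) with $t=\varepsilon$, this is at most $C\varepsilon^{1/2}e_h\le Ch^\nu e_h$ in modulus.

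For type (b), (9) follows from (5) and Lemma 2.4.

For type (c), work in the chart. Choose $\rho\in C_c^\infty(B)$ with integral one and set

$$z_\varepsilon(x)=\int\rho(y)\,(\chi_Gz)\big((1-\varepsilon)x+\varepsilon y\big)\,dy.$$

Then $\|\chi_Gz-z_\varepsilon\|_s\le C\varepsilon^{\sigma-s}e_h$ for $s=\sigma-1,\sigma$. For $x\in G$, the points $(1-\varepsilon)x+\varepsilon y$ lie in $G$. By homogeneity of $P$, the function $P(D)z_\varepsilon$ is therefore on $G$ a dilated mollification, at scale $\varepsilon$, of $(1-\varepsilon)^m1_GP(D)z$. With (5) this gives, for $s=\sigma-1,\sigma$,

$$\|Lz_\varepsilon\|_{H^{s-m+\delta_G}(G)}\le C\varepsilon^{-(s-m+\delta_G)}\|Lz\|_{L^2(G)}\le C\varepsilon^{\sigma-s}e_h.$$

Let $\varphi'$ be given by Lemma 2.4 for $u=z_\varepsilon$. Then $\varphi=\chi_Gz-z_\varepsilon+\varphi'$ satisfies (9). $\square$

### 2.3 Convergence

**Theorem 2.7** *Let $\sigma>d/2+m+1$, let (K) and Assumption 2.2 hold, and let $\nu$ be given by (3). For sufficiently small $h$ the following hold.*

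*(i) For every $w\in H$ with $Lw\le b$ on $\Omega\setminus\operatorname{supp}\chi$,*

$$\|v-v_h\|_H^2\le C\big(h^{2\nu}+\|\chi(w-v_h)\|_H\big)+2\big(\|w\|_H^2-\|v_h\|_H^2\big),\tag{10}$$

*where $C$ does not depend on $w$.*

*(ii) If $b$ is Lipschitz and some $V\in H$ satisfies $LV\le b-c$ on $\Omega\setminus\Gamma$ with $c>0$, then*

$$\|v-v_h\|_H\le Ch^\nu.$$

Neither $w$ nor $V$ has to satisfy the equality constraints, and the collocation points need not be separated.

PROOF: **Step 1.** For small $t>0$, the function $v+t(1-\chi)(w-v)$ is feasible for (1). It equals $v$ near $\Gamma$. On $\operatorname{supp}\chi$ we have $Lv<b$, and elsewhere it is a convex combination of $v$ and $w$. Hence $\langle v,(1-\chi)(v-w)\rangle_H\le0$.

**Step 2.** Combine this with (4), the inequality $\|v\|_H^2-\|w\|_H^2\le2\langle v,v-w\rangle_H$, and Proposition 2.6:

$$\begin{aligned}e_h^2&\le\|w\|_H^2-\|v_h\|_H^2+2\langle v,\chi(v-v_h)\rangle_H+2\langle v,\chi(v_h-w)\rangle_H\\&\le\|w\|_H^2-\|v_h\|_H^2+Ch^\nu e_h+C\|\chi(w-v_h)\|_H.\end{aligned}$$

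Young's inequality gives (10).

**Step 3.** In case (ii), Lipschitz continuity gives $Lv_h\le b+C_1h$ on $\Omega\setminus\Gamma$. Apply (10) to $w=(1-t)v_h+tV$ with $t=C_1h/c$. This yields $e_h^2\le C(h^{2\nu}+h)$, and $2\nu\le1$. $\square$

## 3 Complete Lyapunov functions

Let $\dot x=f(x)$, with $f\in C^\infty(\mathbb R^d,\mathbb R^d)$, define a flow $\phi_t$ with chain-recurrent set $\mathcal R$. A complete Lyapunov function never increases along solutions, decreases strictly outside $\mathcal R$, and separates the chain components by its values. In [8], candidates for such functions are computed from (1) with

$$Lu=\nabla u\cdot f,\qquad b=0,\qquad r<0,\qquad\Gamma\subset\Omega\setminus\mathcal R.$$

Feasibility follows from a result of Giesl, Hafstein and Suhr.

**Theorem 3.1** ([7]) *Let $\Gamma\subset\mathbb R^d\setminus\mathcal R$ be compact, and let $r$ be smooth and negative near $\Gamma$. Then there is $V_0\in C^\infty(\mathbb R^d)$ with $LV_0\le0$ everywhere, $LV_0<0$ outside $\mathcal R$, and $LV_0=r$ on $\Gamma$.*

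In this section we assume (K), $\sigma>d/2+2$, $r\in C^\infty(\Omega)$, and the following.

* **(H1)** The set $\Lambda=\mathcal R\cap\overline\Omega$ lies in $\Omega$ and is a finite union of hyperbolic equilibria and hyperbolic periodic orbits.
* **(H2)** The set $\Gamma$ is a finite disjoint union of points and of closures of Lipschitz domains. Each of the latter is star-shaped with respect to a ball in some flow-box chart.

By (H2), Assumption 2.2 holds with $m=1$, and we may take

$$\nu=\frac{\sigma-1}{2\sigma},\qquad\text{or }\nu=\frac12\text{ if }\Gamma\text{ is finite}.\tag{11}$$

Every sufficiently small ball or cube centered in $\Omega\setminus\mathcal R$ is an admissible piece. Indeed, after rescaling, the chart is $C^1$-close to a linear map, so the fields $y-x$ with $y$ near the center still point strictly inwards.

Periodic orbits are parametrized by time, and function spaces on $\Lambda$ are understood componentwise. At an equilibrium, every norm is the Euclidean one. For each $u\in C^1$, the function $Lu$ has mean zero on every component of $\Lambda$. Thus Theorem 2.7(ii) does not apply if $\Lambda\ne\emptyset$. The next four lemmas prepare a substitute for this case. We write $\varrho(x)=\operatorname{dist}(x,\Lambda)$.

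The first lemma is a version of Meyer's energy functions [12].

**Lemma 3.2** *There is $W\in C_c^\infty(\mathbb R^d)$ with $LW\le-\varrho^2$ on $\overline\Omega$.*

PROOF: Use tubular coordinates $x+y^s+y^u$ near $\Lambda$. Here $x\in\Lambda$, and $y^s,y^u$ lie in the stable and unstable subspaces at $x$. Put

$$Q=\int_0^\infty|D\phi_t(x)y^s|^2dt-\int_{-\infty}^0|D\phi_t(x)y^u|^2dt.$$

This function is smooth. In these coordinates the vector field agrees with that of the linearized flow up to $O(\varrho^2)$. Hence $LQ=-|y^s|^2-|y^u|^2+O(\varrho^3)\le-c\varrho^2$ in an open neighborhood of $\Lambda$. On the rest of $\overline\Omega$ we have $LV_0\le-c$. Extend $Q$ by a cutoff, add a large multiple of $V_0$, rescale, and cut off outside $\overline\Omega$. $\square$

**Lemma 3.3** *For $u\in C^2$ and $s=1,2$,*

$$\|\nabla u\|_{W^{1,s}(\Lambda)}\le C\|\nabla Lu\|_{L^s(\Lambda)}.$$

*If $\nabla u=0$ on $\Lambda$, then $Lu$ and $\nabla Lu$ vanish there. The solution of (1) satisfies $\nabla v=0$ on $\Lambda$.*

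PROOF: The function $p=\nabla u|_\Lambda$ satisfies

$$\dot p+Df^Tp=\nabla Lu,$$

which proves the second claim. At an equilibrium, $\dot p=0$ and $Df$ is invertible.

On a periodic orbit we also have $\int p\cdot f\,dt=0$. The Floquet multiplier $1$ is algebraically simple. So the periodic solutions of the homogeneous equation are the multiples of one function $p_0$, and $p_0\cdot f$ is a nonzero constant. Thus $p\mapsto(\dot p+Df^Tp,\int p\cdot f\,dt)$ is injective with closed range on periodic $W^{1,s}$. This gives the estimate.

Finally, $Lv\le0$ has mean zero on each component of $\Lambda$. Every point of $\Lambda$ is therefore a maximum point of $Lv$. So $\nabla Lv=0$ there, and the estimate gives $\nabla v=0$. $\square$

Thus $v$ lies in the closed subspace

$$N=\{u\in H:\nabla u=0\text{ on }\Lambda\}.$$

Also, $\operatorname{supp}\chi$ does not meet $\Lambda$, because $Lv<0$ on it.

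**Lemma 3.4** *Assume $(\mathrm K_\infty)$. If $\zeta$ is the component of $u\in H$ orthogonal to $N$, then*

$$\|\zeta\|_{(d+3)/2}+\|\chi\zeta\|_H\le C\|\nabla u\|_{H^1(\Lambda)}.$$

PROOF: Put $\tau=\sigma-(d+1)/2$ and $Tu=\nabla u|_\Lambda$. By the trace theorem, $T:H^s\to H^{s-(d+1)/2}(\Lambda)$ is bounded for $s>d/2+1$. Consider $S=TA^{-1}T^*$.

By $(\mathrm K_\infty)$, $A^{-1}$ is a pseudodifferential operator of order $-2\sigma$, and $\Phi$ is smooth away from $0$. So the blocks of $S$ between different components of $\Lambda$ have smooth kernels. The block of an equilibrium is a finite matrix.

Near a point of a periodic orbit, choose coordinates in which the orbit is the first axis, with dual variables $\eta=(\eta_1,\eta')$. By the change of variables formula [9, Section 18.1], $\nabla A^{-1}\nabla^*$ has the symbol $\hat\Phi(\xi)\xi\xi^T$ up to terms of order $1-2\sigma$. Here $\xi$ is an invertible linear function of $\eta$. Restriction to the axis integrates the symbol over $\eta'$. Up to a positive factor and lower order terms, $S$ thus has the symbol

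$$\int_{\mathbb R^{d-1}}\hat\Phi(\xi)\,\xi\xi^T\,d\eta'.$$

This symbol has order $-2\tau$. Integrating only over $|\eta'|\le|\eta_1|$ bounds it below by $c|\eta_1|^{-2\tau}I$ for $|\eta_1|\ge1$. Hence the symmetric operator $S$ is elliptic. It is Fredholm from $H^{t-2\tau}(\Lambda)$ to $H^t(\Lambda)$ for every $t$, and its null space consists of smooth functions.

If $S\lambda=0$, then $\|A^{-1}T^*\lambda\|_H^2=(S\lambda,\lambda)=0$, so $(\lambda,Tu)=0$. Consequently $Tu=S\lambda$ for some $\lambda\in H^{-\tau}(\Lambda)$ with

$$\|\lambda\|_{H^{1-2\tau}(\Lambda)}\le C\|Tu\|_{H^1(\Lambda)}.$$

The function $A^{-1}T^*\lambda\in H$ is orthogonal to $N$ and has the same image under $T$ as $u$. It therefore equals $\zeta$. The first bound follows because $T^*$ maps $H^{1-2\tau}(\Lambda)$ to $H^{(d+3)/2-2\sigma}$. The second follows because $T^*\lambda$ is supported in $\Lambda$ and $\Phi$ is smooth away from $0$. $\square$

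The last lemma is in the spirit of the estimates for nonnegative functions used by Fefferman and Phong [5].

**Lemma 3.5** *Let $q\ge0$ on $[-3t_0,3t_0]$ and $\|q\|_{C^4}\le M$. Then, with $C=C(M,t_0)$,*

$$q(t)-q(0)-q'(0)t\ge-C\sqrt{q(0)}\;t^2\qquad\text{for }|t|\le t_0.$$

PROOF: The left side is $t^2R(t)$, where $R(t)=\int_0^1(1-s)q''(st)\,ds$. We have $|R|,|R''|\le M$. With $\alpha=\sqrt{q(0)}$ and $p=q'(0)$, nonnegativity of $q$ means

$$R(t)\ge-\alpha^2/t^2-p/t\qquad(t\ne0).\tag{12}$$

The claim is immediate if $\alpha\ge t_0^2$, or if $\alpha=0$, which forces $p=0$. Assume $0<\alpha<t_0^2$ and put $K=3+6M$.

Let $\sqrt\alpha\le t\le t_0$. If $p\le K\alpha t$, then (12) gives $R(t)\ge-(1+K)\alpha$. Otherwise put $s=\alpha/t\le t$. By (12),

$$R(-s)\ge-t^2+pt/\alpha,\qquad R(3t)\ge-t^2-pt/(3\alpha).$$

The point $t$ is a convex combination of $-s$ and $3t$ in which $-s$ has weight at least $1/2$. The error of linear interpolation is at most $2Mt^2$, so

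$$R(t)\ge pt/(3\alpha)-(1+2M)t^2\ge0.$$

By reflection, $R(t)\ge-(1+K)\alpha$ for $\sqrt\alpha\le|t|\le t_0$. Linear interpolation between $\pm\sqrt\alpha$, with error at most $M\alpha/2$, covers the remaining $t$. $\square$

**Theorem 3.6** *Consider (1) with $Lu=\nabla u\cdot f$, $b=0$, smooth $f$, smooth $r<0$ and $\Gamma\subset\Omega\setminus\mathcal R$. Assume (K), (H1) and (H2), and let $\nu$ be given by (11). Then*

$$\|v-v_h\|_H\le Ch^{\gamma}$$

*for all sufficiently small $h$, with the following exponents.*

*(i) If $\sigma>d/2+2$, one can take some $\gamma>0$ depending only on $\sigma$ and $d$.*

*(ii) If $\sigma>d/2+5$ and $\Lambda$ contains no periodic orbit, one can take $\gamma=\nu$.*

*(iii) If $\sigma>d/2+5$ and $(\mathrm K_\infty)$ holds, one can take*

$$\gamma=\min\Big\{\nu,\ \frac12-\frac3{2(4\sigma-2d-9)}\Big\}.$$

*In particular, $\gamma\ge(\sigma-1)/(2\sigma)$ in (iii) if $\sigma\ge2d+9$.*

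PROOF: If $\Lambda=\emptyset$, apply Theorem 2.7(ii) with a cutoff of $V_0$. So let $\Lambda\ne\emptyset$ and put $g=Lv_h$. We construct comparison functions for (10).

**Step 1: hidden equalities.** Since $g\le0$ at all collocation points, $g\le Ch$ on $\Omega$.

Suppose more generally that $g\le\mu$ on a fixed neighborhood of $\Lambda$, for a constant $\mu>0$. Suppose also that $g$ is uniformly bounded in $C^{1,\beta}$, with $0<\beta\le1$. Then $q=\mu-g\ge0$ satisfies Glaeser's inequality $|\nabla q|^{1+1/\beta}\le Cq$ on $\Lambda$. To see this, expand $q$ at distance $c|\nabla q|^{1/\beta}$ in the direction $-\nabla q$. As $g$ has mean zero on each component of $\Lambda$, we obtain

$$\|q\|_{L^1(\Lambda)}\le C\mu,\qquad\|\nabla g\|_{L^{1+1/\beta}(\Lambda)}\le C\mu^{\beta/(1+\beta)}.\tag{13}$$

**Step 2: second order violation.** In Steps 2–4 let $\sigma>d/2+5$, so that $g$ is uniformly bounded in $C^4$.

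Each $x$ near $\Lambda$ lies in the convex hull of the collocation points within distance $3h$ of it. Otherwise some unit vector $n$ would satisfy $(x_i-x)\cdot n<0$ for all these points, which fails for the collocation point nearest to $x+2hn$. Taylor's formula now gives $g\le C_2h^2$ near $\Lambda$. Put $q=C_2h^2-g$. By (13) with $\beta=1$ and Lemma 3.3,

$$\|g\|_{L^1(\Lambda)}\le Ch^2,\qquad\|\nabla v_h\|_{H^1(\Lambda)}\le Ch.\tag{14}$$

**Step 3: comparison function.** Decompose $v_h=u+\zeta$ with $u\in N$ and $\zeta\perp N$. Then $\|u\|_H\le\|v_h\|_H$. Since $v\in N$, we also have $\|\zeta\|_H\le e_h$. Define the uniformly bounded quantity

$$\kappa=h+\sup_\Lambda\sqrt q+\|\zeta\|_{C^3}.$$

Write a point near $\Lambda$ as $x+tn$, with $x\in\Lambda$, $|n|=1$ and $t$ its distance from $\Lambda$. By Lemma 3.3, $Lu=g-L\zeta$ vanishes at $x$ together with its gradient. So $Lu(x+tn)$ is the difference of the first order Taylor remainders of $g$ and $L\zeta$. Lemma 3.5 yields

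$$Lu(x+tn)\le C\sqrt{q(x)}\,t^2+C\|\zeta\|_{C^3}t^2.$$

Outside a fixed neighborhood of $\Lambda$ we use $Lu\le Ch+C\|\zeta\|_{C^1}$. Hence $Lu\le C_3\kappa\varrho^2$ on $\Omega$, and $w=u+C_3\kappa W$ satisfies $Lw\le0$ there. By (10),

$$e_h^2\le C\big(h^{2\nu}+\kappa+\|\chi\zeta\|_H\big).\tag{15}$$

**Step 4: proof of (ii) and (iii).** Without periodic orbits, $q=C_2h^2$ on $\Lambda$. Moreover, $N^\perp$ is finite dimensional and $\zeta\mapsto\nabla\zeta|_\Lambda$ is injective on it. So (14) gives $\|\zeta\|_H\le Ch$, and (15) proves (ii).

For (iii), let $\tau=\sigma-(d+1)/2$ and $J\ge1$. Lemma 3.4 and (14) give $\|\zeta\|_{(d+3)/2}+\|\chi\zeta\|_H\le Ch$. Split $\int\langle\xi\rangle^3|\hat\zeta|\,d\xi$ at $|\xi|=J$ and use the Cauchy–Schwarz inequality:

$$\|\zeta\|_{C^3}\le C\big(J^{3/2}h+J^{5/2-\tau}e_h\big).$$

On $\Lambda$ we have $g=\nabla(v_h-v)\cdot f$, so $\|g\|_{H^\tau(\Lambda)}\le Ce_h$. By (14), the Fourier coefficients of $g$ on a periodic orbit are $O(h^2)$. Splitting its Fourier series at frequency $J^3$ gives

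$$\sup_\Lambda q\le C\big(J^3h^2+J^{3(1-2\tau)/2}e_h\big).$$

Inserting these bounds into (15), we find

$$e_h^2\le C\big(h^{2\nu}+J^{3/2}h+J^{5/2-\tau}e_h+J^{3(1-2\tau)/4}e_h^{1/2}\big).$$

Young's inequality then yields

$$e_h^2\le C\big(h^{2\nu}+J^{3/2}h+J^{5-2\tau}\big).$$

For $J=h^{-2/(4\tau-7)}$, the last two terms both equal $h^{1-3/(4\tau-7)}$. Since $4\tau-7=4\sigma-2d-9$, this proves (iii).

**Step 5: averaging along the flow.** For (i), fix $0<\beta<\min\{1,\sigma-d/2-2\}$, so that $v_h$ is uniformly bounded in $C^{2,\beta}$. By (13) with $\mu=Ch$ and Lemma 3.3,

$$\sup_\Lambda|\nabla v_h|\le Ch^{\beta/(1+\beta)}.$$

Put $j=\lceil\sigma\rceil+1\ge4$ and define $\varepsilon$ by $\varepsilon^{j+1+4/\beta}=h^{\beta/(1+\beta)}$.

Let $\psi_t$ be the flow of $\eta f$, where $\eta\in C_c^\infty(\Omega\setminus\operatorname{supp}\chi)$ equals $1$ near $\Lambda$. For $0\le\rho\in C_c^\infty(-1,1)$ with integral one, set

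$$\tilde v=\int\rho(t)\,v_h\circ\psi_{\varepsilon t}\,dt.$$

This function has four properties.

* We have $\tilde v=v_h$ on $\operatorname{supp}\chi$, and $\|\tilde v\|_H\le(1+C\varepsilon)\|v_h\|_H$ by Lemma 2.3.
* We have $L\tilde v\le Ch$ on $\Omega$. Indeed, $\psi_t$ preserves $\Omega$ and moves points along orbits, so $L(v_h\circ\psi_t)=(1+O(t))\,g\circ\psi_t$.
* Near $\Lambda$, $L\tilde v=-\varepsilon^{-1}\int\rho'(t)\,v_h\circ\phi_{\varepsilon t}\,dt$. Its $C^{2,\beta}$ norm there is at most $C/\varepsilon$.
* On $\Lambda$, $\nabla\tilde v=\int\rho(t)\,D\phi_{\varepsilon t}^T\,(\nabla v_h\circ\phi_{\varepsilon t})\,dt$ is a mollification along the orbits. Hence $\|\nabla\tilde v\|_{C^j(\Lambda)}\le C\varepsilon^{-j}h^{\beta/(1+\beta)}=C\varepsilon^{1+4/\beta}$.

**Step 6: proof of (i).** Near each component of $\Lambda$, let $\pi$ be the nearest point projection onto it and $x_*$ one of its points. Define

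$$E(x)=\tilde v(\pi x)-\tilde v(x_*)+\nabla\tilde v(\pi x)\cdot(x-\pi x),$$

and extend $E$ by fixed cutoffs. Then $\|E\|_{C^j}+\|E\|_H\le C\varepsilon^{1+4/\beta}$, and $u=\tilde v-E$ lies in $N$. Also, $Lu\le C\varepsilon^{1+4/\beta}$ on $\Omega$.

Put $t_*=\varepsilon^{2/\beta}$. Where $\varrho\ge t_*$, the last bound gives $Lu\le C\varepsilon\varrho^2$. For $x\in\Lambda$ and $|n|=1$, the function $t\mapsto t^{-2}Lu(x+tn)$ is $\beta$-Hölder with constant $C/\varepsilon$, by Lemma 3.3 and Taylor's formula. It is at most $C\varepsilon$ at $t=t_*$. On $(0,t_*]$ it is therefore at most $C\varepsilon+Ct_*^\beta/\varepsilon\le C\varepsilon$.

Thus $Lu\le C_4\varepsilon\varrho^2$ on $\Omega$. Applying (10) to $w=u+C_4\varepsilon W$ gives $e_h^2\le C(h^{2\nu}+\varepsilon)$, which proves (i). $\square$

## 4 Examples

### 4.1 Two orbit system

In polar coordinates $(s,\vartheta)$, the system of [8, Section 4.1] is

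$$\dot s=-s(s^2-1/4)(s^2-1),\qquad\dot\vartheta=1,$$

considered on $\Omega=(-1.2,1.2)^2$. A time change outside $\overline\Omega$ makes its flow complete. The origin and the two periodic orbits are hyperbolic, so (H1) holds.

Let $\Gamma$ be a sufficiently small square centered in $\Omega\setminus\mathcal R$. Theorem 3.6 gives an algebraic rate for the Wendland function $\psi_{5,2}$. For Matérn kernels it gives $O(h^{2/5})$ if $\sigma=7$, and $O(h^{(\sigma-1)/(2\sigma)})$ if $\sigma\ge13$.

### 4.2 An example with exact order

**Theorem 4.1** *Let $d\ge2$, $m\ge0$, $\sigma>d/2+m+1$, $\hat\Phi=\langle\xi\rangle^{-2\sigma}$, $L=\partial_1^m$, $\Gamma=[0,1]^d$ and $b=0$. There are an open cube $\Omega\supset\Gamma$ and a negative $r\in C^\infty(\mathbb R^d)$ with the following property.*

*Fix $q>0$ and suppose that distinct collocation points are at least $qh$ apart. If $m=0$, suppose also that none of them satisfies $|x_d|<qh$. Then, for small $h$ and with constants depending on $q$,*

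$$c\,h^{(\sigma-m)/(2\sigma)}\le\|v-v_h\|_H\le C\,h^{(\sigma-m)/(2\sigma)}.$$

PROOF: **Step 1: a singularity on one face.** Write $x=(x',x_d)$. Let $\mu_0$ be the distribution on $\mathbb R$ with Fourier transform $(1+i\xi_d)^{\sigma-1}$. It equals $e^{-t}Y$, where $Y\ne0$ is homogeneous of degree $-\sigma$ and supported in $[0,\infty)$.

Choose $0\ne\omega\in C_c^\infty((0,1)^{d-1})$ and a cutoff $\eta\in C_c^\infty(-1,1)$ equal to $1$ near $0$. Put $\mu=\omega\otimes\eta\mu_0$. Then $\mu,L^*\mu\in H^{-\sigma}$, and $\mu-\omega\otimes\mu_0$ is a Schwartz function.

We claim that $A^{-1}\mu$ is smooth on $\{x_d\ge0\}$ up to the boundary. Expand $(1+\xi_d^2+|\xi'|^2)^{-\sigma}$ by Taylor's formula in $|\xi'|^2$. For each $J$, the Fourier transform of $A^{-1}(\omega\otimes\mu_0)$ becomes a linear combination of

$$|\xi'|^{2j}\hat\omega(\xi')\,(1+i\xi_d)^{-1-j}(1-i\xi_d)^{-\sigma-j},\qquad0\le j<J,$$

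plus a remainder bounded by $C|\xi'|^{2J}|\hat\omega(\xi')|\langle\xi_d\rangle^{-\sigma-1-2J}$. The remainder is the transform of a $C^{2J}$ function.

The last two factors above correspond to the convolution of $t_+^je^{-t}/j!$ with an exponentially decaying function supported in $(-\infty,0]$. For $t>0$, this convolution is a polynomial times $e^{-t}$. The claim follows.

**Step 2: the problem.** The functions $LA^{-1}L^*n$, with $n\in C_c^\infty((0,1)^d)$, are dense in $C(\Gamma)$. Indeed, suppose that a measure $\lambda$ on $\Gamma$ annihilates them. Then the continuous function $LA^{-1}L^*\lambda$ vanishes on $\Gamma$. Hence $\int\xi_1^{2m}\hat\Phi\,|\hat\lambda|^2\,d\xi=0$, and $\lambda=0$.

We can therefore choose $n$ such that

$$v=A^{-1}L^*(\mu+n)$$

satisfies $Lv<0$ on $\Gamma$, and thus on the closure of a slightly larger open cube $\Omega$. By Step 1, $Lv|_\Gamma$ extends to a smooth negative function $r$, equal to $-1$ outside a compact set.

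Let $\varphi\in H$ satisfy $L\varphi=0$ on $\Gamma$. A small translation in the positive $x_d$-direction moves the support of $\mu+n$ into the interior of $\Gamma$. The corresponding translate of $L^*(\mu+n)$ then annihilates $\varphi$. Translation is continuous in $H^{-\sigma}$, so $\langle v,\varphi\rangle_H=0$. Hence $v$ solves (1). The upper bound is Theorem 2.7(ii) with $V=v$ and $\delta=m$.

**Step 3: a test function.** Put $\varepsilon=h^{(\sigma-m)/\sigma}$. Choose $\psi\in C_c^\infty(-q,q)$ with $(Y,\psi)\ne0$, and let

$$\varphi_0(x)=\varepsilon^{\sigma-1/2}\,\partial_1^m\omega(x')\,\psi(x_d/\varepsilon).$$

Then $\|\varphi_0\|_\sigma\le C$ and $|L\varphi_0|\le C\varepsilon^{\sigma-1/2}$. For small $\varepsilon$, the supports of $\varphi_0$ and $n$ are disjoint. Homogeneity of $Y$ gives

$$|\langle v,\varphi_0\rangle_H|=\varepsilon^{1/2}\|\partial_1^m\omega\|_{L^2}^2\,\big|(Y,\psi)+O(\varepsilon)\big|\ge c\varepsilon^{1/2}.$$

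Choose a smooth $\theta$ supported in $\{|x|<q/2\}$ with $\partial_1^m\theta(0)=1$. Summing over the collocation points, set

$$\varphi_1(x)=h^m\sum_iL\varphi_0(x_i)\,\theta\big((x-x_i)/h\big).$$

The summands have disjoint supports, and at most $C\varepsilon h^{-d}$ of them are nonzero. For integers $s\ge0$, and by interpolation for all $s\ge0$, this gives

$$\|\varphi_1\|_s\le C\varepsilon^\sigma h^{m-s}=Ch^{\sigma-s}.$$

If $m=0$, then $\varphi_1=0$. If $m\ge1$, note that $\chi\varphi_1=\varphi_1$ for small $h$. So (7) with $t=h$ gives $|\langle v,\varphi_1\rangle_H|\le Ch^{1/2}=o(\varepsilon^{1/2})$.

The function $\varphi=\varphi_0-\varphi_1$ satisfies $L\varphi=0$ at every collocation point, so $\langle v_h,\varphi\rangle_H=0$. Since $\|\varphi\|_H\le C$, we conclude

$$C\|v-v_h\|_H\ge|\langle v,\varphi\rangle_H|\ge c\,\varepsilon^{1/2}.\qquad\square$$

For $m=0$, this shows that the exponent $1/2$ for elliptic operators cannot be improved in general.

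For $m=1$, take $f=|r|^{-1}(1,0,\dots,0)$. The constraints become $\nabla v\cdot f=-1$ on $\Gamma$ and $\nabla v\cdot f\le0$ elsewhere. This is a Lyapunov problem satisfying (H1) and (H2), with empty chain-recurrent set. Hence, for $d\ge2$, no exponent above $(\sigma-1)/(2\sigma)$ is valid for the class of problems in Theorem 3.6.

## 5 Conclusions

Under (K) and Assumption 2.2, the strong convergence proved in [8] can be quantified. The equality constraints contribute an error $O(h^\nu)$, and the inequality contributes the cost of repairing it. That cost is algebraically small if the inequality is strictly feasible and $b$ is Lipschitz. It is also algebraically small for the Lyapunov problem under (H1) and (H2).

For $d\ge2$, the worst-case order for the Lyapunov problem is exactly $h^{(\sigma-1)/(2\sigma)}$ in the class of Theorem 3.6(ii), and in that of Theorem 3.6(iii) when $\sigma\ge2d+9$.

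We do not claim optimality for smaller $\sigma$ or for finite $\Gamma$, and we do not treat non-hyperbolic or chaotic recurrent sets. As in [8], the limit $v$ is a candidate for a complete Lyapunov function and need not decrease strictly everywhere outside $\mathcal R$.
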